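# Joint Overbooking Levels with Free Substitution: When Are Reservation Classes Substitutes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overbooking model of Karaesmen and van Ryzin (2004), extra reservations in one class lower the best level of a second class, provided that the remaining levels are frozen. We ask whether this is still true when all levels are reoptimized. We answer the question for Poisson survivals, continuous booking levels, and substitution that is free wherever it is permitted. With a common denied-service penalty, the property holds for all capacities if and only if each component of the substitution network is nested or has at most two types of customer. In other networks, one more expected survivor on hand can raise the optimal level of another class by an amount exponential in the number of classes. For a strictly nested network with $n$ classes and penalties $\pi_1\ge\dots\ge\pi_n>0$, listed from the least to the most flexible class, the property holds for all capacities if and only if $n\le3$ or $\pi_2=\dots=\pi_n$. The main step determines the signs of the inverse Hessian of the expected maximum of a random walk with independent log-concave steps.

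*Subject classifications:* Transportation: overbooking, yield management. Inventory/production: substitution. Probability: random walk.

## 1. Introduction

A carrier that can move customers between cabins or flights should set its overbooking levels jointly. Karaesmen and van Ryzin (2004) model this decision in two periods. Reservations are accepted first, and the surviving customers are then assigned to inventory by a transportation problem. They prove that expected net revenue is submodular, so the best level for one class falls as another class fills. They also use this property to motivate a policy in which a tighter bound on one class is meant to raise the levels of the others.

Submodularity compares two classes while all the others stay fixed. In the joint problem the others move. More reservations in class 1 push class 2 down, which leaves room for class 3, and the direct and indirect effects on class 3 have opposite signs. In this paper we determine when the direct effect must prevail.

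The conflict is familiar in demand theory (Ogaki 1990), and related indirect effects arise in flexible capacity investment (Van Mieghem 1998, Netessine et al. 2002). It does no harm in the absence of uncertainty. The value of a transportation problem is M$^\natural$-concave, so it has the gross substitutes property of Kelso and Crawford (1982) on every network; see Shapley (1962), Granot and Veinott (1985), and Murota (2003). That property, however, is not preserved by expectation.

For stochastic problems, Ignall and Veinott (1969) related monotonicity of the joint optimum to the signs of the inverse Hessian, and Chen and Li (2021) developed this approach through M$^\natural$-convexity. The general conditions we know that survive expectation require either two variables or a *laminar* cost, meaning a sum of convex functions of totals over sets that are pairwise nested or disjoint. An upgrade hierarchy is not laminar, because its Hessian involves overlapping intervals of classes. Multimodularity and L-convexity (Hajek 1985, Begen and Queyranne 2011) do apply to such costs. They give the sign of the total response of an interval of classes adjacent to the perturbed class, but not of each class in that interval.

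We work with Poisson survivals, continuous levels, and free substitution, and we obtain three results.

1. With a common denial penalty, we characterize the networks whose joint optimum is monotone for all capacities (Theorem 2). The main case is a hierarchy of any length. It rests on a result about random walks with independent log-concave steps (Theorem 1), which also applies to stocking with full upgrades (Corollary 1).
2. For hierarchies in which less flexible classes have weakly higher penalties, we characterize the penalties that preserve monotonicity (Theorem 3). Any such penalties do so with three classes, and very few do so with four.
3. In general networks the response can have the wrong sign and exponential size (Proposition 1).

The proofs borrow three ideas. Convexity of the expected cost comes from the matroid argument of Dughmi et al. (2011). The uncrossing of paths is standard in total positivity (Karlin 1968). The reduction of an electrical network to four nodes follows Forcey (2021), who proved that circular planar networks have Kalmanson resistance metrics. Planarity amounts to sign conditions on circular minors of every order (Curtis et al. 1998), whereas log-concavity supplies only order two. We show that the order-two conditions survive the reduction by themselves (Lemma 4).

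The model is given in §2. Section 3 treats a common penalty, and §4 treats unequal penalties. Examples follow in §5 and conclusions in §6.

## 2. Model and Formulation

There are $n$ reservation classes. Class $i$ has $x_i$ reservations on hand, unit revenue $r_i$, refund $q_i\in[0,r_i]$, and survival probability $p_i>0$. The firm chooses real overbooking levels $u_i\in[x_i,\bar U_i]$. The numbers of survivors $Z_i$ are independent Poisson variables with means $p_iu_i$. If $C(z)$ is the service period cost, expected net revenue is

$$G(u)=\sum_i r_i(u_i-x_i)-\sum_i q_i(1-p_i)u_i-E[C(Z)].$$

We measure levels in expected survivors. Put $\lambda_i=p_iu_i$, $\ell_i=p_ix_i$, $v_i=p_i\bar U_i$, and $\theta_i=[r_i-q_i(1-p_i)]/p_i$. Apart from a term linear in $x$, the problem is

$$W(\theta,\ell,v)=\max_{\ell\le\lambda\le v}\{\theta\cdot\lambda-F(\lambda)\},\qquad F(\lambda)=E[C(Z)].\tag{1}$$

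We call $\theta$ the *fares*, $\ell$ the *holdings*, and $v$ the *bounds*. They range over $\theta_i\ge0$ and $0\le\ell_i<v_i<\infty$.

Let $\Delta_iC(z)=C(z+e_i)-C(z)$. Differentiating the Poisson probabilities, as in Karaesmen and van Ryzin (2004, Appendix A.2), gives

$$\partial_iF=E[\Delta_iC(Z)],\qquad H_{ij}:=\partial_i\partial_jF=E[\Delta_i\Delta_jC(Z)].\tag{2}$$

### 2.1. The Service Period

Inventory class $j$ has capacity $c_j$, a nonnegative integer. A customer of class $i$ can be served at no cost by any inventory class in a nonempty set $A_i$, or denied service at a penalty $\pi_i>0$. The cost $C(z)$ is the least total penalty.

The sets $A_i$ define a bipartite graph, the *substitution network*. We assume that each set $R_j=\{i:j\in A_i\}$ is nonempty. Two classes have the same *type* if their sets $A_i$ are equal. A connected component is *nested* if its sets $A_i$ form a chain under inclusion. For instance, the network is nested if customers can be upgraded to any better cabin, or moved to any later flight.

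Write $z(I)=\sum_{i\in I}z_i$. By the deficiency form of Hall's theorem, the least number of denied customers is

$$D(z)=\max_{I\subseteq\{1,\dots,n\}}\Big\{z(I)-c\Big(\bigcup_{i\in I}A_i\Big)\Big\}.\tag{3}$$

A common penalty can be scaled to one, and then $C=D$. The next lemma is the argument of Dughmi et al. (2011, Claim 4.5) in our notation.

**Lemma 1.** *If $C=D$, then $F$ is convex and $0\le H_{ij}\le H_{ii}$.*

*Proof.* The sets of customers that can be served together form a matroid, and $D$ is its nullity. Contract the customers counted by $z$. Then $\Delta_i\Delta_jD(z)$ is one if two distinct new customers of classes $i$ and $j$ are parallel, and zero otherwise. This relation on classes is symmetric and transitive. The matrix $(\Delta_i\Delta_jD(z))$ therefore consists of disjoint diagonal blocks of ones, with zeros elsewhere. Now apply (2). $\square$

### 2.2. Monotonicity of the Joint Optimum

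**Definition 1.** Fix the network, capacities, and penalties. The problem is *monotone in holdings* if the following is true for all $(\theta,\ell,v)$ and $k$. Whenever $\lambda$ is optimal and $\ell_k$ is raised, the new problem has an optimum $\lambda'$ with $\lambda_i'\le\lambda_i$ for all $i\ne k$. Monotonicity *in fares* and *in bounds* are defined by raising $\theta_k$ or $v_k$ instead. These three properties, together with submodularity of $W(\theta,\cdot,v)$ for all $\theta$ and $v$, are the *four substitute properties*.

The next lemma reduces these properties to the signs of an inverse matrix. It is in the spirit of Ignall and Veinott (1969) and Chen and Li (2021). The appendix proves the form we need.

**Lemma 2.** *Let $F$ be convex.*

*(i) Suppose that $(H(\lambda)+\Lambda)^{-1}$ has nonpositive off-diagonal entries for every $\lambda>0$ and every positive diagonal matrix $\Lambda$. Then the four substitute properties hold. If these inverses also have nonnegative column sums, $\lambda'$ can be chosen with $\sum_i\lambda_i'\ge\sum_i\lambda_i$.*

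*(ii) Restrict $F$ to a set $J$ of classes by setting the other levels to zero. Suppose that the Hessian of the restriction is positive definite at every positive point, and that at some such point its inverse has a positive off-diagonal entry. Then all four substitute properties fail.*

## 3. Structural Properties

Throughout this section the penalty is common to all classes. We first study a family of matrices, then show that it contains the Hessian of every nested network, and finally treat general networks.

### 3.1. Interval Matrices

Place nodes $0,1,\dots,n$ in this order on a circle. Give each pair of distinct nodes a weight $w_{ab}=w_{ba}\ge0$. The associated *interval matrix* is the symmetric matrix

$$H_{ij}=\sum_{a<i,\ b\ge j}w_{ab},\qquad 1\le i\le j\le n.$$

With $\phi_0=0$ and $\phi_a=y_1+\dots+y_a$, its quadratic form is

$$y^THy=\sum_{a<b}w_{ab}(\phi_b-\phi_a)^2.\tag{4}$$

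This is the energy of an electrical network with conductances $w$ and potentials $\phi$. We call the weights *connected* if the pairs of positive weight form a connected graph. In that case $H$ is positive definite.

To *eliminate* a node $o$ from connected weights, delete it and replace the remaining weights by

$$w'_{ab}=w_{ab}+\frac{w_{ao}w_{bo}}{\sigma},\qquad\sigma=\sum_{a\ne o}w_{ao}.\tag{5}$$

This is the classical star-mesh transformation. The new weights are connected.

**Lemma 3.** *Let the weights be connected, and let $\phi$ be the potentials of $y=H^{-1}e_k$.*

*(i) Every node $a$ satisfies $\phi_{k-1}\le\phi_a\le\phi_k$. In particular, $(H^{-1})_{ik}\le0$ when $|i-k|=1$.*

*(ii) Let $b,s$ be distinct nodes outside $\{k-1,k\}$, and let $w'$ result from eliminating all nodes except these four. Then $\phi_s-\phi_b$ has the sign of*

$$w'_{ks}\,w'_{k-1,b}-w'_{kb}\,w'_{k-1,s}.\tag{6}$$

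*With $(b,s)=(i-1,i)$, this is the sign of $(H^{-1})_{ik}$.*

*Proof.* The vector $y$ minimizes $\frac12y^THy-y_k$. Hence $\phi$ minimizes

$$\tfrac12\sum_{a<b}w_{ab}(\phi_b-\phi_a)^2-(\phi_k-\phi_{k-1})$$

over all of $\mathbb R^{n+1}$, since adding a constant to $\phi$ changes nothing. At each node other than $k-1$ and $k$, the potential is therefore the $w$-weighted average of the other potentials. Also $\phi_k-\phi_{k-1}=(H^{-1})_{kk}>0$. The maximum principle gives (i).

Substituting $\phi_o=\sum_aw_{ao}\phi_a/\sigma$ shows that the averaging equations remain true when a node $o\notin\{k-1,k\}$ is eliminated. Normalize $\phi_{k-1}=0$ and $\phi_k=1$, and put $d_a=w'_{ka}+w'_{k-1,a}$. The two equations that remain are

$$(d_b+w'_{bs})\phi_b-w'_{bs}\phi_s=w'_{kb},\qquad (d_s+w'_{bs})\phi_s-w'_{bs}\phi_b=w'_{ks}.$$

Their determinant is $d_bd_s+w'_{bs}(d_b+d_s)$, which is positive by connectedness. Solving them shows that $\phi_s-\phi_b$ equals (6) divided by this determinant. $\square$

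**Definition 2.** The weights satisfy the *crossing condition* if, for any four distinct nodes $a,b,s,t$ in circular order,

$$w_{as}w_{bt}\le\min\{w_{ab}w_{st},\ w_{at}w_{bs}\}.\tag{7}$$

Thus, of the three ways to pair four nodes, the one whose chords cross has the smallest product.

**Lemma 4.** *Eliminating a node preserves the crossing condition.*

*Proof.* Eliminate $o$, and label four other nodes so that $o,a,b,s,t$ are in circular order. Write $g_a=w_{ao}$. For a pair among $a,b,s,t$, let $Q$ be its weight multiplied by the values of $g$ at the other two nodes. For example, $Q_{as}=w_{as}g_bg_t$. By (5),

$$w'_{as}w'_{bt}=w_{as}w_{bt}+\frac{Q_{as}+Q_{bt}}{\sigma}+\frac{g_ag_bg_sg_t}{\sigma^2},$$

and likewise for the other two pairings. It suffices to prove

$$Q_{as}+Q_{bt}\le\min\{Q_{ab}+Q_{st},\ Q_{at}+Q_{bs}\}.\tag{8}$$

Apply (7) to $(o,a,b,s)$ and multiply by $g_t$. Apply it to $(o,b,s,t)$ and multiply by $g_a$. This gives

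$$Q_{as}\le\min\{Q_{ab},Q_{bs}\},\qquad Q_{bt}\le\min\{Q_{bs},Q_{st}\}.$$

The first bound in (8) follows, and so does the second if $Q_{bs}=0$. If $Q_{bs}>0$, apply (7) to $(a,b,s,t)$ to get $Q_{as}Q_{bt}\le Q_{at}Q_{bs}$. Then

$$Q_{at}+Q_{bs}-Q_{as}-Q_{bt}\ge\frac{(Q_{bs}-Q_{as})(Q_{bs}-Q_{bt})}{Q_{bs}}\ge0.\qquad\square$$

**Lemma 5.** *Let $H$ be an interval matrix whose weights satisfy the crossing condition, and let $\Lambda$ be a positive diagonal matrix. Then $(H+\Lambda)^{-1}$ has nonpositive off-diagonal entries and nonnegative column sums.*

*Proof.* Adding $\Lambda$ increases each $w_{i-1,i}$ by $\Lambda_{ii}$. This makes the weights connected. It also preserves (7), because neighboring nodes never form a pair on its left side.

Let $\phi$ be the potentials of $y=(H+\Lambda)^{-1}e_k$. If $k,b,s,k-1$ are in circular order, Lemma 4 shows that (6) is nonpositive. By both parts of Lemma 3, $\phi$ is nonincreasing along

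$$k,\ k+1,\ \dots,\ n,\ 0,\ 1,\ \dots,\ k-1.$$

Hence $y_i=\phi_i-\phi_{i-1}\le0$ for $i\ne k$, and $\sum_iy_i=\phi_n-\phi_0\ge0$. $\square$

### 3.2. The Hessian of a Nested Network

Suppose $A_1\subseteq\dots\subseteq A_n$. Put $A_0=\emptyset$, $\gamma_i=c(A_i\setminus A_{i-1})$, and $X_i=Z_i-\gamma_i$. Then (3) becomes

$$D=\max_{0\le k\le n}S_k,\qquad S_0=0,\quad S_k=X_1+\dots+X_k.\tag{9}$$

A law $f$ on the integers is *log-concave* if its support is an interval and $f(j)^2\ge f(j-1)f(j+1)$ for all $j$. Poisson and binomial laws and their integer translates are log-concave.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent integer random variables with log-concave laws. Define $D$ by (9), and put $H_{ij}=E[\Delta_i\Delta_jD]$. Then $H$ is an interval matrix whose weights satisfy the crossing condition. Consequently, for every positive diagonal $\Lambda$, the matrix $(H+\Lambda)^{-1}$ has nonpositive off-diagonal entries and nonnegative column sums.*

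*Proof.* We first identify the weights. Let $\tau$ be the last index with $S_k=D$, and let $\tau'\ge\tau$ be the last index with $S_k\ge D-1$. Raising $X_j$ by one raises $S_k$ for $k\ge j$, so $\Delta_jD=\mathbf 1\{j\le\tau\}$. Raising $X_i$ by one moves the last maximizer to $\tau'$ if $\tau<i\le\tau'$, and leaves it at $\tau$ otherwise. Therefore

$$\Delta_i\Delta_jD=\mathbf 1\{\tau<i\le\tau',\ \tau<j\le\tau'\}.$$

So $H$ is an interval matrix with $w_{ab}=P(\tau=a,\tau'=b)$ for $a<b$.

Next we factor the weights. For $a<b$ and integers $\xi\ge0$ and $\eta\ge1$, let $P_{ab}(\xi,\eta)$ be the probability that the *height* $\xi-(S_k-S_a)$ is at least one for $a<k\le b$ and equals $\eta$ at $k=b$. Define also

$$\alpha_a(\eta)=P(S_k-S_a<\eta\text{ for all }k<a),\qquad \beta_b(\xi)=P(S_k-S_b<\xi\text{ for all }k>b).$$

In particular, $\alpha_0\equiv1$ and $\beta_n\equiv1$. All sums below run over the positive integers. Conditioning on the height at an intermediate node gives, for $a<b<s$,

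$$\begin{aligned}P_{as}(\xi,\zeta)&=\sum_\eta P_{ab}(\xi,\eta)P_{bs}(\eta,\zeta),\\ \alpha_b(\eta)&=\sum_\xi\alpha_a(\xi)P_{ab}(\xi,\eta),\qquad \beta_a(\xi)=\sum_\eta P_{ab}(\xi,\eta)\beta_b(\eta).\end{aligned}\tag{10}$$

Abbreviate $\alpha_a=\alpha_a(1)$, $K_{ab}=P_{ab}(0,1)$, and $\beta_b=\beta_b(0)$. The event $\{\tau=a,\tau'=b\}$ consists of three conditions:

- $S_k\le S_a$ for $k<a$;
- $S_k\le S_a-1$ for $a<k\le b$, with equality at $k=b$;
- $S_k<S_b$ for $k>b$.

They involve disjoint sets of steps, so

$$w_{ab}=\alpha_aK_{ab}\beta_b.\tag{11}$$

Finally we use log-concavity. It makes every $2\times2$ minor of the kernel $P_{k-1,k}(\xi,\eta)=P(X_k=\xi-\eta)$ nonnegative. By (10) and the Cauchy–Binet formula, the same is true of every $P_{ab}$. In particular,

$$P_{ab}(\xi,1)P_{ab}(0,\eta)\le K_{ab}P_{ab}(\xi,\eta),\qquad\xi,\eta\ge1.\tag{12}$$

Let $a<b<s<t$. In each line below we expand by (10), apply (12) to the bracketed product, and sum again by (10):

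$$K_{as}K_{bt}=\sum_{\xi,\eta}P_{ab}(0,\xi)\big[P_{bs}(\xi,1)P_{bs}(0,\eta)\big]P_{st}(\eta,1)\le K_{bs}K_{at},\tag{13}$$

$$\alpha_bK_{as}=\sum_{\xi,\eta}\alpha_a(\xi)\big[P_{ab}(\xi,1)P_{ab}(0,\eta)\big]P_{bs}(\eta,1)\le K_{ab}\alpha_s,\tag{14}$$

$$K_{bt}\beta_s=\sum_{\xi,\eta}P_{bs}(0,\xi)\big[P_{st}(\xi,1)P_{st}(0,\eta)\big]\beta_t(\eta)\le K_{st}\beta_b.\tag{15}$$

By (11), inequality (13) gives $w_{as}w_{bt}\le w_{at}w_{bs}$. The product of (14) and (15), multiplied by $\alpha_a\beta_t$, gives $w_{as}w_{bt}\le w_{ab}w_{st}$. Condition (7) is unchanged when the four nodes are rotated, so it holds in general. The last assertion follows from Lemma 5. $\square$

Log-concavity cannot be dropped. Let $n=3$, let $X_1$ be uniform on $\{-1,0\}$, let $X_3$ be uniform on $\{-1,0,1\}$, and let $X_2$ have any law $f$. Formula (11) still holds, and

$$K_{02}K_{13}-K_{12}K_{03}=\tfrac16\big[f(0)f(-2)-f(-1)^2\big].$$

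If the bracket is positive, then $w_{02},w_{03},w_{13}>0$, and Lemma 3 gives $(H^{-1})_{13}>0$.

### 3.3. General Networks

**Theorem 2.** *Consider problem (1), with Poisson survivals, free substitution, and a common penalty.*

*(i) Suppose that each component of the network is nested or has at most two types. Then the four substitute properties hold for every capacity vector. Moreover, the new optimum in Definition 1 can be chosen so that*

$$\sum_{i\ne k}(\lambda_i-\lambda_i')\le\lambda_k'-\lambda_k.$$

*(ii) For every other network, there is a capacity vector with entries in $\{0,1,2\}$ for which all four properties fail.*

*Proof.* (i) The cost is additive over components, so $H$ is block diagonal. By Lemmas 1 and 2(i), it suffices to verify the signs of the inverse for each block. Theorem 1 does this for a nested component.

In a component with two types, number the classes so that $1,\dots,k$ have one type and $k+1,\dots,n$ the other. The entry $H_{ij}$ depends only on the types of $i$ and $j$. Thus $H$ is the interval matrix with

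$$w_{0n}=H_{1n},\qquad w_{0k}=H_{11}-H_{1n},\qquad w_{kn}=H_{nn}-H_{1n},$$

and all other weights zero. These weights are nonnegative by Lemma 1. They involve only three nodes, so the left side of (7) is always zero. Lemma 5 applies.

(ii) We show that each of two patterns causes failure, and that every remaining network contains one of them. In each case we apply Lemma 2(ii) to three classes, labeled $1,2,3$, and give capacity zero to the inventory classes that are not named. Write $L=\lambda_1+\lambda_2+\lambda_3$. By Lemma 3, it is enough to find that the Hessian is an interval matrix with connected weights and $w_{02}w_{13}>w_{12}w_{03}$.

*Pattern 1: two sets $R_j,R_{j'}$ intersect and neither contains the other.* Choose $1\in R_j\setminus R_{j'}$, $2\in R_j\cap R_{j'}$, and $3\in R_{j'}\setminus R_j$. Set $c_j=c_{j'}=1$. The number denied equals the number of survivors, minus two, plus the number of empty seats. Hence

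$$F=L-2+e^{-\lambda_1-\lambda_2}+e^{-\lambda_2-\lambda_3}+\lambda_2e^{-L}.$$

Differentiation gives

$$e^Ly^THy=y_1^2+y_3^2+(e^{\lambda_3}-1)(y_1+y_2)^2+(e^{\lambda_1}-1)(y_2+y_3)^2+\lambda_2(y_1+y_2+y_3)^2.\tag{16}$$

At every positive $\lambda$, the weights are connected, $w_{12}=0$, and $w_{02}w_{13}>0$.

*Pattern 2: two sets $R_j,R_{j'}$ are disjoint and their union is a proper subset of some $R_{j''}$.* Choose $1\in R_j$, $3\in R_{j'}$, and $2\in R_{j''}\setminus(R_j\cup R_{j'})$. Set $c_j=c_{j'}=1$ and $c_{j''}=2$. Then $D=(Y-2)^+$, where $Y=Z_2+(Z_1-1)^++(Z_3-1)^+$. Taking second differences gives an interval matrix with $w_{01}=P(Y\ge2,Z_1=0)$, $w_{23}=P(Y\ge2,Z_3=0)$, and

$$\begin{aligned}
w_{12}&=P(Y=1,\ Z_1=0,\ Z_3=0)=e^{-L}\lambda_2,\\
w_{02}&=P(Y=1,\ Z_1>0,\ Z_3=0)=e^{-L}\lambda_1(\lambda_2+\lambda_1/2),\\
w_{13}&=P(Y=1,\ Z_1=0,\ Z_3>0)=e^{-L}\lambda_3(\lambda_2+\lambda_3/2),\\
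w_{03}&=P(Y=1,\ Z_1>0,\ Z_3>0)=e^{-L}\lambda_1\lambda_3(\lambda_2+\lambda_1/2+\lambda_3/2).
\end{aligned}$$

These weights are connected, and $w_{02}w_{13}-w_{12}w_{03}=e^{-2L}\lambda_1^2\lambda_3^2/4>0$.

Now suppose that neither pattern occurs. Any two sets $R_j$ are then nested or disjoint, so the reservation classes of a component form a maximal set $R$ of this family. If the members inside $R$ form a chain, the component is nested.

Otherwise two members $R',R''\subset R$ are disjoint, and $R'\cup R''=R$ because Pattern 2 is absent. A member that meets both of them must contain both, so it equals $R$. A member inside $R'$ is disjoint from $R''$, so its union with $R''$ is $R$, and it equals $R'$. The same argument applies inside $R''$. Only the sets $R,R',R''$ occur, and the component has two types. A network with neither pattern therefore satisfies the hypothesis of (i). $\square$

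In a hierarchy with a common penalty, then, the intuitive rule is correct. When one class fills, no other class needs to rise, and together the others give up no more expected survivors than that class gains.

Pattern 1 arises naturally. It occurs when a flexible product (Gallego and Phillips 2004) is sold alongside tickets for two specific flights. It also occurs when passengers may be delayed by at most $d\ge1$ flights and there are at least $d+2$ flights.

## 4. Unequal Penalties

Premium customers have fewer acceptable seats and are usually more expensive to turn away. We now allow for this in a hierarchy.

**Theorem 3.** *Consider problem (1) with $A_1\subsetneq\dots\subsetneq A_n$ and $\pi_1\ge\dots\ge\pi_n>0$. If $n\le3$ or $\pi_2=\dots=\pi_n$, the four substitute properties hold for every capacity vector. Otherwise all four fail for some capacity vector with entries in $\{0,1\}$.*

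*Proof.* Put $\pi_{n+1}=0$ and $\kappa_t=\pi_t-\pi_{t+1}\ge0$. The cost of an assignment is the sum over $t$ of $\kappa_t$ times the number denied in classes $1,\dots,t$. Serving the classes greedily in order minimizes all of these numbers at once. Hence

$$C=\sum_{t=1}^n\kappa_t\max_{0\le k\le t}S_k.$$

Apply (11) to each term. The Hessian is an interval matrix with

$$w_{ab}=\alpha_aK_{ab}B_b,\qquad B_b=\sum_{t\ge b}\kappa_t\,P(S_k<S_b\text{ for }b<k\le t).\tag{17}$$

In particular, $F$ is convex.

If $\pi_2=\dots=\pi_n$, the weights are a multiple of those in Theorem 1, with an addition to $w_{01}$. The crossing condition still holds, and Lemmas 5 and 2(i) apply.

If $n\le3$, apply Lemma 3 to $H+\Lambda$. Part (i) handles adjacent classes. For classes 1 and 3, (13) and (17) give $w_{02}w_{13}\le w_{12}w_{03}$. Among these four weights, adding $\Lambda$ increases only $w_{12}$. So (6) is nonpositive, and Lemma 2(i) applies again.

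It remains to treat $n\ge4$ with $\pi_2>\pi_n$. Restrict to classes $1,2,3,n$, and rename the last one 4. Then $\pi_3>\pi_4$ or $\pi_2>\pi_3$. The inclusions are strict, so we may choose $\gamma_1,\dots,\gamma_4$ freely. In both cases take $\gamma_1=\gamma_2=1$.

A path counted by $K_{0t}$, for $t\ge2$, has $Z_1=0$. Its height at node 2 is one if $Z_2=1$ and two if $Z_2=0$. A path counted by $K_{1t}$ has $Z_2=0$ and height one at node 2. Consequently,

$$\rho_t:=\frac{w_{0t}}{w_{1t}}=\frac{e^{-\lambda_1}}{\alpha_1}(\lambda_2+\omega_t),\qquad \omega_2=0,\quad\omega_t=\frac{P_{2t}(2,1)}{P_{2t}(1,1)}\quad(t=3,4).$$

In each case below, $B_1,\dots,B_4$ and all the weights $w_{0t}$ and $w_{1t}$ are positive when $\lambda>0$. The ratios are therefore defined, and $H$ is positive definite.

*Case 1: $\pi_3>\pi_4$.* Take $(\gamma_3,\gamma_4)=(1,0)$. Then $w_{34}=0$, and

$$P_{23}(\xi,1)=P(Z_3=\xi),\qquad P_{24}(\xi,1)=P(Z_3+Z_4=\xi).$$

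So $\omega_3=\lambda_3/2$ and $\omega_4=(\lambda_3+\lambda_4)/2$. Eliminate node 4. By (6), $(H^{-1})_{31}$ has the sign of

$$w'_{02}w'_{13}-w'_{12}w'_{03}=w_{13}\Big[(\rho_2-\rho_3)w_{12}+(\rho_4-\rho_3)\frac{w_{14}w_{24}}{\sigma}\Big].$$

This is a positive multiple of $-\lambda_3w_{12}+\lambda_4w_{14}w_{24}/\sigma$. Let $\lambda_3\to0$ with the other levels fixed and positive. All weights stay bounded, while

$$w_{14}=\pi_4\alpha_1e^{-\lambda_2}P(Z_3+Z_4=1),\qquad w_{24}=\pi_4\alpha_2P(Z_3+Z_4=0)$$

have positive limits. Hence $(H^{-1})_{31}>0$ for small $\lambda_3>0$.

*Case 2: $\pi_2>\pi_3$.* Take $(\gamma_3,\gamma_4)=(0,1)$. Then $w_{23}=w_{24}=0$ and $\omega_3=P(Z_3=1)/P(Z_3=0)=\lambda_3$. Also

$$\omega_4=\frac{P(Z_3=1,Z_4=1)+P(Z_3=0,Z_4=2)}{P(Z_3=0,Z_4=1)}=\lambda_3+\frac{\lambda_4}{2}.$$

Eliminate node 0. By (6), $(H^{-1})_{42}$ has the sign of

$$w'_{24}w'_{13}-w'_{23}w'_{14}=\frac{w_{02}w_{13}w_{14}}{\sigma}(\rho_4-\rho_3)>0.$$

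In both cases Lemma 2(ii) completes the proof. $\square$

A flight with one reservation class in each of first, business, and coach, and with free upgrades, is thus monotone for any ordered penalties. Case 1 shows that splitting coach into two classes with different penalties can end this.

## 5. Examples

### 5.1. The Size of the Reverse Effect

In Pattern 1, choose the fares so that $\lambda=(\log2,1,\log2)$ is the unconstrained optimum. By (16), the Hessian there is proportional to

$$\begin{pmatrix}3&2&1\\2&3&2\\1&2&3\end{pmatrix}.$$

If holdings force $\lambda_1$ up by a small amount $t$, then to first order $\lambda_2$ falls by $4t/5$ and $\lambda_3$ rises by $t/5$. Larger networks can amplify this response.

**Proposition 1.** *For every $N\ge1$ there is an instance of (1) with $6N+1$ reservation classes, unit capacities, and a common penalty that has the following property. Raising one holding by one raises the level of another class by more than $2^N-1$, whichever optima are selected.*

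*Proof.* The *main* classes are $a_0,\dots,a_N$ and $b_k,b_k'$ for $1\le k\le N$. For each $k$ create three single seats, which serve the sets

$$\{a_{k-1},b_k\},\qquad\{a_{k-1},b_k'\},\qquad\{b_k,b_k',a_k\}.$$

Let $T_j$ be the set of main classes served by seat $j$. Give each seat one further class that can use only that seat, with fare zero and holding $\log(1/\epsilon)$. Since $F$ is strictly increasing in each coordinate (see §A.1), these classes stay at their holdings.

Some optimal assignment gives each seat to its private class whenever that class has a survivor. The seats are thus left to the main classes independently, each with probability $\epsilon$. Counting empty seats gives, uniformly in the main levels,

$$F(\lambda)=\text{constant}+\sum_{i\text{ main}}\lambda_i+\epsilon\sum_je^{-\lambda(T_j)}+O(\epsilon^2).$$

Put $m_j=2^N|T_j|$, and give main class $i$ the fare

$$\theta_i=1-\epsilon\sum_{j:\,i\in T_j}e^{-m_j}-\epsilon\,\mathbf 1\{i=a_0\}.$$

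Let the main bounds be $2^{N+2}$. Let the holding of $a_0$ be $2^N+t$, where $t\in\{0,1\}$, and let the other main holdings be zero. After subtracting a constant and dividing by $\epsilon$, the objective converges uniformly, as $\epsilon\to0$, to

$$-\lambda_{a_0}-\sum_j\big[e^{-\lambda(T_j)}+e^{-m_j}\lambda(T_j)\big].$$

Each bracket is smallest exactly when $\lambda(T_j)=m_j$. There is one feasible point that optimizes all terms at once, namely

$$\lambda_{a_k}=2^N+2^kt,\qquad\lambda_{b_k}=\lambda_{b_k'}=2^N-2^{k-1}t.$$

By compactness, the main levels of all optima converge to this point. Comparing $\lambda_{a_N}$ at $t=0$ and $t=1$ proves the claim for small $\epsilon$. $\square$

### 5.2. Integer Booking Levels

Theorem 1 applies to binomial survivals, but Theorem 2 needs continuous levels. Take three classes with $A_i=\{1,\dots,i\}$, unit capacities, unit penalty, and binomial survivals with $p_i=1/2$. Require $u_i\in\{1,2\}$, and measure money in units of $1/128$.

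At $u=(1,1,1)$, a second reservation in class 1, 2, or 3 adds an expected penalty of 32, 16, or 8. The second difference of the expected penalty for $i\ne j$ is $\frac14P(S_i=S_j=-1)$. It equals 8, 4, and 8 units for the pairs $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$.

Let the net revenues per reservation be 0, 23, and 13. Adding a reservation in class 2, in class 3, or in both gains 7, 5, or 4, so the optimum is $(1,2,1)$. If class 1 holds two reservations, these gains become $-1$, $1$, and, by submodularity, at most $0$. The optimum is then $(2,1,2)$, and class 3 has risen.

### 5.3. Stocking with Full Upgrades

Theorem 1 also covers problems in which the decision shifts a distribution. The following result is proved in the appendix.

**Corollary 1.** *Let $Y_1,\dots,Y_n$ be independent with log-concave densities, and replace $F$ in (1) by*

$$F(\lambda)=E\max_{0\le k\le n}\sum_{i\le k}(Y_i+\lambda_i).$$

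*Then the conclusions of Theorem 2(i) hold for arbitrary real bounds $\ell_i<v_i$.*

If $Y_i$ is demand and $-\lambda_i$ is stock, $F$ is the expected shortage under full downward substitution. This is the model of Bassok et al. (1999) with free substitution, a common shortage penalty, and no salvage value. When the optima are unique, more initial stock of one product never raises the optimal stock of another.

## 6. Conclusions

Submodularity does not determine how jointly optimal overbooking levels respond to one another. For Poisson survivals, continuous levels, free substitution, and a common penalty, the response has the expected sign for all capacities exactly when each component is nested or has at most two types. In a hierarchy this follows from independence and log-concavity of the survivals.

We have not classified general matrices of substitution costs, such as the delay costs in the flight examples of Karaesmen and van Ryzin (2004). Theorem 3 suggests that few such matrices are monotone for all capacities. Our necessity results also choose the capacities, and some of these are zero. Conditions for monotonicity at a given capacity vector remain to be found.

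## Appendix

### A.1. Proof of Lemma 2

(i) Let $\lambda^*$ be optimal for the original data. For $\delta,\epsilon>0$, consider

$$\theta\cdot\lambda-F(\lambda)-\delta\|\lambda-\lambda^*\|^2+\epsilon\sum_i\big[\log(\lambda_i-\ell_i)+\log(v_i-\lambda_i)\big].\tag{18}$$

This function is strictly concave and has a unique maximizer in the open box. Its Hessian is $-(H+\Lambda)$ for a positive diagonal $\Lambda$. By the implicit function theorem, the derivatives of the maximizer with respect to $\theta_k$, $\ell_k$, and $v_k$ equal $(H+\Lambda)^{-1}e_k$ multiplied, respectively, by

$$1,\qquad\frac{\epsilon}{(\lambda_k-\ell_k)^2},\qquad\frac{\epsilon}{(v_k-\lambda_k)^2}.$$

Raising any one of these parameters therefore weakly lowers every coordinate $i\ne k$. Under the hypothesis on column sums, it also weakly raises the sum of the coordinates.

As $\epsilon\to0$, the maximizer converges to the unique maximizer of $\theta\cdot\lambda-F(\lambda)-\delta\|\lambda-\lambda^*\|^2$ on the closed box. For the original data this is $\lambda^*$. For the new data, any cluster point as $\delta\to0$ is optimal in (1). The inequalities pass to these limits.

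By the envelope theorem, the optimal value of (18) has derivative $-\epsilon/(\lambda_i-\ell_i)$ with respect to $\ell_i$. For $k\ne i$, this derivative is nonincreasing in $\ell_k$, because $\lambda_i$ is. The optimal value is thus submodular in $\ell$, and so is its limit $W$.

(ii) We have $\Delta_hC\ge0$ for every class $h$. Moreover, $\Delta_hC(z)=\pi_h$ when $z_h\ge c(A_h)$, since a customer of class $h$ must then be denied at $z+e_h$. By (2), $F$ is strictly increasing in each coordinate. Give the classes outside $J$ zero fares and zero holdings. Their levels are then zero at every optimum, and we may ignore them.

Suppose $(H(\lambda^0)^{-1})_{ik}>0$, where $i\ne k$ and $\lambda^0>0$. Take $\theta=\nabla F(\lambda^0)$, $\ell=0$, and $v>\lambda^0$. For $t$ near zero, the equation $\nabla F(\lambda(t))=\theta+te_k$ has a smooth solution with $\lambda(0)=\lambda^0$. Its derivative at zero is $H(\lambda^0)^{-1}e_k$, so both $\lambda_i(t)$ and $\lambda_k(t)$ are strictly increasing near zero.

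Fix a small $t>0$. Each optimum named below satisfies the Kuhn–Tucker conditions, and is unique by convexity and positive definiteness.

- Raising $\theta_k$ by $t$ moves the optimum from $\lambda^0$ to $\lambda(t)$.
- Raising $\ell_k$ to $\lambda_k(t)$ does the same.
- Raising $v_k$ from $\lambda_k(-t)$ to its original value moves the optimum from $\lambda(-t)$ to $\lambda^0$.

Class $i$ rises in each case, so the three monotonicity properties fail.

Finally, let $\ell'=\lambda_i(t)e_i$ and $\ell''=\lambda_k(t)e_k$, and regard $W$ as a function of the holdings. Then $W(\ell'+\ell'')=W(\ell'')$, because $\lambda(t)$ remains feasible. Also $W(\ell')<W(0)$, because $\lambda^0$ does not. Hence $W(\ell'+\ell'')+W(0)>W(\ell')+W(\ell'')$, and $W$ is not submodular. $\square$

### A.2. Proof of Corollary 1

By translating the $Y_i$, we may assume that the boxes being compared lie in the positive orthant. For an integer $N\ge1$, let $X_i$ be the sum of $\lfloor NY_i\rfloor$ and an independent Poisson variable with mean $N\lambda_i$. Put $F_N(\lambda)=N^{-1}E\max_kS_k$.

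The probabilities of $\lfloor NY_i\rfloor$ are the values at the integers of a log-concave density convolved with the indicator of a unit interval. They are therefore log-concave. Convolution preserves log-concavity on the integers, so Theorem 1 applies to the $X_i$. As in (2), $\nabla^2F_N=N\,E[\Delta_i\Delta_jD]$. Hence $F_N$ is convex and satisfies both hypotheses of Lemma 2(i). Moreover,

$$|F_N(\lambda)-F(\lambda)|\le\sum_i\big(N^{-1}+\sqrt{\lambda_i/N}\big).$$

Repeat the proof of Lemma 2(i) with $F_N$ in (18) and with $\lambda^*$ optimal for $F$. Let $\epsilon\to0$, then $N\to\infty$, and then $\delta\to0$. The middle limit preserves maximizers and values, because the convergence is uniform on the box and the limiting objective is strictly concave. $\square$
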